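# Outcome Sampling without Exploration in Extensive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-sampling Monte Carlo CFR mixes exploration into its sampling policy, and its regret bounds become vacuous when the exploration is removed. We determine when it can be removed. The answer depends on the sign of the utilities and on the number of decisions a player makes. Once the utilities are shifted to be strictly negative, the algorithm minimizes regret with no exploration in every game where the player acts at most twice. There is a game with three decisions in which it fails for every such shift. With regret-matching⁺, three decisions are safe and four are not. We also give a one-line change to the update that minimizes regret at every depth, with no exploration, step size or iteration counter.

## 1 Introduction

Counterfactual regret minimization (CFR) [1] solves imperfect-information games by running regret-matching [2] at every information set. Lanctot, Waugh, Zinkevich and Bowling [3] showed that one sampled play per iteration is enough. The regret bound for their *outcome-sampling* algorithm is proportional to $1/\delta$, where $\delta$ is a lower bound on the probability of sampling each relevant terminal history. For online play they suggest following the current strategy with some added exploration, tuned to the number of games.

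The need for exploration looks self-evident. Regret-matching gives some actions probability zero, and an action that is never played is never evaluated. Given two actions worth 1 and 2, outcome sampling without exploration repeats forever whichever it tries first. However, this example depends on where the zero of the utility scale lies. If the actions are worth $-2$ and $-1$, the unplayed action is implicitly valued at 0, and its regret rises until it is tried.

In this paper we ask how far this effect can replace exploration. We show that it does so up to a critical depth, which is exactly two decisions for regret-matching and exactly three for regret-matching⁺ [4]. In deeper games an opponent can keep a sequence at probability of order $1/T$ for a constant fraction of $T$ rounds. One sample of that sequence then outweighs everything learned so far. Limiting the importance weights removes the failure, still without exploration.

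The earlier guarantees that we know for importance-weighted regret-matching all use explicit exploration. These include Hart and Mas-Colell [5] and Cesa-Bianchi and Lugosi [6, Ch. 6] for one decision, and [3] and Farina and Sandholm [7] for extensive games. The benefit of working with losses is familiar from Exp3. That algorithm then needs no mixing to compete in expectation with a fixed action, although its realized regret can be linear with constant probability [8, Ch. 11]. Implicit exploration [9, 10] repairs this by biasing the estimates. Combined with regularization, it gives $\tilde O(T^{-1/2})$ average regret in extensive games [11, 12, 13]. Those algorithms have better rates than the ones here, and our question concerns outcome sampling itself. Hou [14] adds uniform play to trees of Exp3 learners, and observes in simulations that ordinary bandit learners can fail with two stages.

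## 2 Background

We consider finite two-player zero-sum extensive games with perfect recall, in the notation of [3]. Fix a player $i$, and disregard information sets with only one action. Let $A$ be the largest number of actions at an information set of $i$.

### 2.1 Strategies and Regret

A **sequence** is a pair $s=(I,a)$ with $a\in A(I)$. The **parent** of $I$ is the last sequence that $i$ plays before $I$. The **depth** of $I$, and of $(I,a)$, is the number of $i$'s decisions up to and including $I$. The depth $D$ of the game is the largest such number.

On round $t$ the players use a profile $\sigma^t$, and the opponent's strategy may depend on all earlier plays. We write $\mathbf E_t$ for expectation given the past and $\sigma^t$. Let $x_t(I)$ be the product of $i$'s own action probabilities on the way to $I$, and put
$$x_t(I,a)=x_t(I)\,\sigma^t(a|I),\qquad p_t(I)=\sum_{h\in I}\pi^{\sigma^t}_{-i}(h).$$
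The set $I$ is visited with probability $x_t(I)p_t(I)$. By perfect recall, $p_t\le1$, and $p_t$ does not increase along a path. The **average overall regret** is
$$R^T=\frac1T\max_{\sigma^*}\sum_{t=1}^T\big(u_i(\sigma^*,\sigma^t_{-i})-u_i(\sigma^t)\big).$$
An algorithm **minimizes regret** if $R^{T,+}=\max(R^T,0)$ tends to zero almost surely against every opponent. The sum of the two players' average regrets bounds the exploitability of their average strategies [1].

### 2.2 Regret-Matching

The player stores a regret $r(I,a)$ for each sequence, initially zero. At $I$ it plays in proportion to the positive parts $r^+(I,\cdot)$, or uniformly if they all vanish. Let $\Phi(I)=\|r^+(I,\cdot)\|_2$, and let $\Phi^*(I)$ be its value after round $T$.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the game and its shifted utilities, but not on $T$ or the opponent.

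## 3 On-Policy Outcome Sampling

We take the sampling profile of [3] to be $\sigma^t$ itself. The player first subtracts a constant from its own utilities, which changes neither regrets nor equilibria. The **loss** $\ell(z)$ is the negative of the shifted utility. The algorithms are invariant under positive scaling, so we assume $0\le\ell\le1$. The utilities are **strictly negative** if $\ell\ge c$ for some $c>0$.

Suppose the sampled history $z_t$ takes action $a$ at $I$. The sampled counterfactual regret of action $b$ [3, Section A.1.1] simplifies to
$$\frac{\ell(z_t)}{x_t(I)}\left(1-\frac{\mathbf 1\{b=a\}}{\sigma^t(a|I)}\right).$$
Thus every action at $I$ receives a **credit** $w$, and the played action then pays a **debit** $d$. We study three updates of this form.

**Regret-Matching (RM).** Here $w=\ell(z_t)/x_t(I)$ and $d=w/\sigma^t(a|I)$. This is the algorithm of [3] with its exploration set to zero.

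**Regret-Matching⁺ (RM⁺).** The credit is the same, but stored regrets are clipped at zero. Hence $d=\min\{w/\sigma^t(a|I),\ r(I,a)+w\}$.

**Forwarding.** This variant is new. The debit is computed from the credit as in RM⁺. The credit at the first decision is $\ell(z_t)$, and the credit at each later decision is the clipped debit just paid at the previous one.

All three updates are biased, because some histories cannot be sampled. With nonnegative losses the bias has a favorable sign. Let $d_t(s)$ be the debit on $s$ if $s$ is the player's last sequence in $z_t$, and zero otherwise. Put
$$\mathcal E(s)=\Big|\sum_{t=1}^T\big(d_t(s)-\mathbf E_t d_t(s)\big)\Big|.$$

**Lemma 1** *For each of the three updates,*
$$T\,\mathbf E R^{T,+}\le\sum_I\mathbf E\Phi^*(I)+\sum_s\mathbf E\mathcal E(s)+2\sqrt T.$$

**Proof:** Consider a round with sequences $s_1,\dots,s_m$, credits $w_k$ and debits $d_k$. Set $d_0=\ell(z_t)$. In each variant, $w_{k+1}\ge d_k$ and $d_k\le\ell(z_t)/x_t(s_k)$.

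Fix a pure strategy $\sigma^*$, and let $\mathcal S$ contain the sequences to which it gives own reach probability one. If exactly $s_1,\dots,s_j$ lie in $\mathcal S$, then $\sum_{s\in\mathcal S}r(s)$ changes by
$$\sum_{k\le j}(w_k-d_k)+w_{j+1}\mathbf 1\{j<m\}\ \ge\ \ell(z_t)-d_m\mathbf 1\{j=m\}.$$
Writing $d_t(\emptyset)=\ell(z_t)\mathbf 1\{m=0\}$ and summing over rounds,
$$\sum_t\ell(z_t)-\sum_t\sum_{s\in\mathcal S\cup\{\emptyset\}}d_t(s)\le\sum_I\Phi^*(I).$$
The conditional mean of the inner sum is at most $\sum_z\pi_{-i}^{\sigma^t}(z)\ell(z)$, taken over all $z$ consistent with $\sigma^*$. Histories that cannot be sampled only add nonnegative terms to this bound, which is the expected loss of $\sigma^*$.

Now replace each term on the left by its conditional mean. Uniformly in $\sigma^*$, the error is at most $\sum_s\mathcal E(s)$ plus the absolute values of two martingales, one for $\ell(z_t)$ and one for $d_t(\emptyset)$. Each has increments bounded by one. ■

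## 4 Theoretical Analysis

We begin with the games in which exploration is unnecessary.

**Theorem 1** *With strictly negative utilities, RM minimizes regret whenever $D\le2$, and RM⁺ minimizes regret whenever $D\le3$. Against every opponent, $\mathbf E R^{T,+}$ is at most a constant times the following.*

| | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|
| RM | $T^{-1/3}\sqrt{\log T}$ | $T^{-1/21}$ | |
| RM⁺ | $T^{-1/3}$ | $T^{-2/9}$ | $T^{-1/21}$ |

In particular, self-play without exploration computes equilibria of matrix games, Bayesian games with one move per player, Kuhn Poker and One-Card Poker. The proof shows that a sequence cannot spend long at a tiny positive probability. Credits push its regret upward, and each sharp drop increases $\Phi$, which makes later drops rarer.

Our second result shows that both depth limits are exact.

**Theorem 2** *For RM there is a game of depth 3, and for RM⁺ a game of depth 4, with integer utilities in $[-4,4]$ and the following property. For every shift that makes the utilities strictly negative, some opponent forces $\limsup_T R^T\ge1/8$ almost surely.*

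The opponent uses the fact that it decides when a deep information set can be reached. It adjusts the regrets there while the player's own reach probability is relatively high. It then closes the set, drives that probability down, and reopens it.

Games with a single decision show that the sign condition and the exponent $1/3$ are also sharp.

**Theorem 3** *(a) There is a game of depth 1 with strictly negative utilities in which RM and RM⁺ both have $\mathbf ER^T\gtrsim T^{-1/3}$. (b) There is a game of depth 1 with nonpositive utilities in which RM does not minimize regret.*

Finally, a change to the update removes the depth limit and allows zero losses.

**Theorem 4** *In every game with nonpositive utilities, the following on-policy algorithms minimize regret.*

*(a) Forwarding, with $\mathbf ER^{T,+}\lesssim T^{-\frac12(2/3)^D}$.*

*(b) RM with $\ell(z_t)$ multiplied by $\min\{1,\ t^{1/3}\pi_i^{\sigma^t}(z_t)\}$, with $\mathbf ER^{T,+}\lesssim T^{-1/3}$.*

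Part (b) is a direct application of the biased-estimate idea of [9, 10]. Forwarding has a weaker bound, but it uses no schedule and stores nothing except the regrets. All four theorems are proved in the appendix.

## 5 Conclusion

Subtracting a constant from the utilities replaces exploration in outcome sampling for exactly two decisions, or three with regret-matching⁺. Beyond that depth the obstacle is a rare, very large importance weight, and it can be removed without changing how the player samples.

Three questions remain. First, the opponent in Theorem 2 is adaptive, and we do not know whether the failure occurs in self-play or against an oblivious opponent. Second, our rates have matching lower bounds only at depth one. Third, we have not run experiments, and it would be useful to compare forwarding with the usual $\epsilon$-greedy sampling.

## A Appendix

Sections A.1 and A.2 reduce the regret to the time that sequences spend at small probabilities. Section A.3 bounds that time, and Section A.4 deduces Theorems 1 and 4. Sections A.5 and A.6 prove Theorems 2 and 3. Throughout, $\Delta$ denotes the change over one round, and $T$ is large.

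### A.1 Preliminaries

Consider a visit to $I$ with credit $w$ at which $a$ is played. Abbreviate $x=x_t(I)$, $\sigma=\sigma^t(a|I)$, $r=r(I,a)$ and $S=\sum_b r^+(I,b)$. Put $J=w(1/\sigma-1)$, the net decrease of $r$ before clipping. Then
$$w\le1/x,\qquad \Phi\le S\le\sqrt A\,\Phi,\qquad Jr=w(S-r).$$

**Lemma 2** *For each of the three updates:*

*(a) $0\le\Delta\Phi\le\sqrt{|A(I)|-1}\;w$.*

*(b) $J\min(J,r)\le\Delta\Phi^2\le J^2+(|A(I)|-1)w^2$. If all regrets at $I$ are nonnegative, then $\Delta\Phi^2\ge w^2$.*

*(c) If $W$ is a bound on $w$ determined before the round, then $\mathbf E_t\Delta\Phi^2\lesssim p_t(I)\,(W+\sqrt{W\Phi})$.*

*(d) For RM⁺ and forwarding, $d\le w+\sqrt{wS}$ and $d^2\le2\Delta\Phi^2$.*

**Proof:** Write $r_b=r(I,b)$. The new positive parts are $(r_b+v_b)^+$, where $v_a=-J$ and $v_b=w$ for $b\ne a$. As usual for regret-matching, $\sum_b r_b^+v_b=0$. With $f(u)=(u^+)^2$, it follows that
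$$\Delta\Phi^2=\sum_b\big[f(r_b+v_b)-f(r_b)-f'(r_b)v_b\big].$$
Each term lies in $[0,v_b^2]$, and the term of $b\ne a$ equals $w^2$ if $r_b\ge0$. In particular $\Phi$ never decreases, and $\Phi=0$ only while all regrets at $I$ are zero. So the played action has $r\ge0$.

The term of $a$ is $J^2$ if $J\le r$, and $2rJ-r^2$ otherwise. It therefore lies between $J\min(J,r)$ and $2J\min(J,r)$. This proves (b). Part (a) holds because only unplayed coordinates increase.

Next, $\min(J,r)\le\sqrt{Jr}\le\sqrt{wS}$. Action $a$ is played at $I$ with probability $p_t(I)x\sigma$, while $J\le1/(x\sigma)$ and $w^2\le W/x$. Summing over $a$ gives (c). For (d), use $d=w+\min(J,r)$ and $\Delta\Phi^2\ge w^2+\min(J,r)^2$. ■

At depth one we may take $W=1$. Then $\mathbf E\Phi^{*2}\lesssim T\big(1+(\mathbf E\Phi^{*2})^{1/4}\big)$, so
$$\mathbf E\Phi^*(I)^2\lesssim T^{4/3}\qquad\text{for } I \text{ of depth one.}\tag{1}$$
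All such moments are finite, since the stored regrets are a function of $z_1,\dots,z_T$.

### A.2 General Bound

For a sequence $s=(I,a)$ and $y>0$, define
$$\tau(s,y)=\mathbf E\sum_{t\le T}p_t(I)\mathbf 1\{0<x_t(s)\le y\},\qquad
\mu_q(s,y)=\mathbf E\sum_{t\le T}p_t(I)\,x_t(s)^{-q}\,\mathbf 1\{x_t(s)>y\}.$$
Note that $\mu_q(s,y)\le Ty^{-q}$.

**Lemma 3**

*(a) For RM and RM⁺, if $I$ has parent $s$, then $\mathbf E\Phi^*(I)\lesssim\tau(s,y)+\mu_{1/2}(s,y)^{2/3}$.*

*(b) For RM, $\mathbf E\mathcal E(s)\le2\tau(s,y)+\mu_1(s,y)^{1/2}$.*

*(c) For RM⁺ and forwarding, $\mathbf E\mathcal E(I,a)\lesssim\mathbf E\Phi^*(I)+\sqrt T$.*

**Proof:** (a) We claim that $\mathbf E_t\Delta\Phi^{3/2}\lesssim p_t(I)x^{-1/2}$ whenever $x=x_t(s)>0$. If $\Phi\ge1/x$, use $\Delta\Phi^{3/2}\le\Phi^{-1/2}\Delta\Phi^2$ and Lemma 2(c). Otherwise a visit, which has probability $p_t(I)x$, leaves $\Phi\lesssim1/x$. This proves the claim.

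Let $Q$ be the sum of $\Delta\Phi^{3/2}$ over rounds with $x>y$, and let $G$ be the sum of $\Delta\Phi$ over the other rounds. Then $\mathbf EQ\lesssim\mu_{1/2}(s,y)$, and $\mathbf EG\lesssim\tau(s,y)$ by Lemma 2(a). Since $\Phi$ is nondecreasing, $\Phi^{*3/2}\le Q+\frac32\Phi^{*1/2}G$. Hence $\Phi^*\le Q^{2/3}+\frac32G$, and Jensen's inequality finishes the argument.

(b) Let $s=(I,a)$. On rounds with $0<x_t(s)\le y$, use $\mathbf E_td_t(s)\le p_t(I)$. On rounds with $x_t(s)>y$, use $\mathbf E_td_t(s)^2\le p_t(I)/x_t(s)$ and the orthogonality of martingale increments.

(c) Davis's inequality [15] states that a martingale $X$ starting at zero satisfies $\mathbf E|X_T|\le C\,\mathbf E\big(\sum_t(\Delta X_t)^2\big)^{1/2}$ for a universal $C$. Here the increments are at most $d_t(I,a)+1$ in absolute value, and $\sum_td_t(I,a)^2\le2\Phi^*(I)^2$ by Lemma 2(d). ■

### A.3 Rarely Played Sequences

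In this section the update is RM or RM⁺ and $\ell\ge c$, so $c/x\le w\le1/x$. Fix a sequence $(I,a)$, and write $r=r(I,a)$. After the first visit to $I$ we have $\Phi\ge c$.

For $M\in\{c,2c,4c,\dots\}$, **stage** $M$ consists of the rounds that begin with $M\le\Phi<2M$. A **crash** is a play of $a$ with $\Phi>0$ and $J\ge r/2$. Any other play of $a$ within a stage leaves more than half of $r$.

**Lemma 4**

*(a) A crash raises $\Phi^2$ by at least $\Phi\min(w/4,\Phi/16)$. Its conditional probability in a round is at most $\sqrt{2x/\Phi}$.*

*(b) If $0<r\le\frac12\sqrt{c\Phi}$, then every play of $a$ is a crash.*

*(c) For $T^{-1/2}\le\beta\le1$, stage $M$ contains $O(1+\beta M)$ crashes with $x\le\beta$. Their expected number over all stages is $O((\beta T)^{2/3})$.*

**Proof:** (a) By Lemma 2(b), $\Delta\Phi^2\ge Jr/2$. If $r\le S/2$, then $Jr=w(S-r)\ge w\Phi/2$. Otherwise $Jr\ge r^2/2\ge\Phi^2/8$. A crash also requires $1/(x\sigma)\ge J\ge\sigma\Phi/2$, so its probability is at most $x\sigma\le\sqrt{2x/\Phi}$.

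(b) Here $r\le S/2$, so $Jr\ge c\Phi/2\ge2r^2$.

(c) The first claim follows from (a), since $w\ge c/\beta$. Sum it over the stages $M\le M_0=T^{2/3}\beta^{-1/3}$. Later stages contribute at most $T\sqrt{2\beta/M_0}$ in expectation. ■

Given $\theta>0$, call a visit to $I$ **low** if $0<\sigma^t(a|I)\le\theta$. Divide the visits of each stage into **runs**, starting a new run after every crash. Put $M_\theta=c/(64A\theta^2)$.

**Lemma 5** *In any run of a stage $M\le M_\theta$, the sum of $1/x_t(I)$ over all low visits except the last is $O(\theta M)$.*

**Proof:** A low visit has $0<r\le\rho$, where $\rho=2\sqrt A\,\theta M\le\frac14\sqrt{cM}$. By Lemma 4(b), a play of $a$ that is not a crash starts with $r>2\rho$, and so ends with $r>\rho$. No low visit can follow it in the same run. Therefore $a$ is not played from the first low visit until the last one. Each low visit before the last adds at least $c/x_t(I)$ to $r$, and $r$ stays in $(0,\rho]$. ■

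**Lemma 6** *If $s$ has depth one, then $\tau(s,y)\lesssim T^{2/3}+yT^{4/3}$.*

**Proof:** We may assume $y\le T^{-1/3}$. Take $\theta=y$. Since $x=1$, the quantity $\tau(s,y)$ is the expected number of low visits. If $\Phi^*\le M_\theta$, Lemmas 4(c) and 5 bound this number by a constant times
$$1+\sum_{M\le\Phi^*}(1+M)(1+yM)\lesssim1+\Phi^*+y\Phi^{*2}.$$
If $\Phi^*>M_\theta$, then $y\Phi^{*2}\gtrsim y^{-3}\ge T$, and the same bound is trivial. Now apply (1). ■

So $\tau(s,y)\lesssim\min(T,yT^{4/3})$ for $y\ge T^{-2/3}$. Summing over dyadic ranges of $x_t(s)$ gives, at depth one,
$$\mu_1(s,T^{-2/3})\lesssim T^{4/3}\log T,\qquad\mu_{1/2}(s,T^{-2/3})\lesssim T^{7/6}.\tag{2}$$
Lemma 3(a) then yields
$$\mathbf E\Phi^*(I)\lesssim T^{7/9}\qquad\text{for } I \text{ of depth two.}\tag{3}$$

At depth two we also need to know that the parent's probability cannot oscillate too often. Let $T^{-1/2}\le\beta\le1/4$ and $\alpha=\beta/(4\sqrt A)$. A **fall** of $s$ is an interval $[t,t']\subseteq[1,T]$ with $x_t(s)>\beta$ and $x_{t'}(s)\le\alpha$.

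**Lemma 7** *A sequence of depth one has at most $O(\sqrt{T/\beta})$ disjoint falls.*

**Proof:** Since $\Phi^*\le\sqrt A\,T$, there are $O(\log T)$ stages. We may therefore ignore falls that cross a stage boundary. A fall within stage $M$ takes $r$ from above $2\rho$ to at most $\rho$, where $\rho=\beta M/2$. As $r$ rises by at most one per round, the stage contains $O(1+T/(\beta M))$ disjoint falls.

Each such fall also raises $\Phi^2$ by at least $cM/16$. If it contains a crash, this is Lemma 4(a). Otherwise consider the plays of $a$ from the last round of the fall that begins with $r>2\rho$. They all have $r\le4\rho$, so $\sigma\le2\beta\le1/2$ and $J\ge c/(4\beta)$. Their values of $J$ sum to at least $\rho$. By Lemma 2(b), they raise $\Phi^2$ by at least $\sum J^2\ge cM/8$.

The stage thus contains $O(\min\{M,\ 1+T/(\beta M)\})$ disjoint falls. Sum over $M$. ■

**Lemma 8** *If $s$ has depth two, then $\tau(s,T^{-6/7})\lesssim T^{20/21}$.*

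**Proof:** Let $s=(I,a)$, let $s_0$ be the parent of $I$, and write $x=x_t(I)=x_t(s_0)$. Put
$$\gamma=T^{-8/21},\qquad\theta=T^{-10/21},\qquad\beta=T^{-1/7},\qquad\alpha=\beta/(4\sqrt A).$$
Rounds with $x\le\gamma$ contribute at most $\tau(s_0,\gamma)\lesssim T^{20/21}$. Since $M_\theta\asymp T^{20/21}$, Markov's inequality and (3) show that rounds with $\Phi(I)>M_\theta$ contribute $O(T^{52/63})$.

Every other round counted by $\tau$ has $0<\sigma^t(a|I)\le\theta$. Their contribution is at most the expected sum of $1/x$ over low visits with $x>\gamma$ in stages $M\le M_\theta$. We split these visits into three classes.

1. *Visits that are not the last low visit of their run.* Each run contributes $O(\theta M)$ by Lemma 5. The first runs of the stages contribute $O(\theta M_\theta)=O(T^{10/21})$ in total. Charge each other run to the crash before it. By Lemma 4(a) and (3), the expected charge is $O(\theta T\,\mathbf E\sqrt{\Phi^*})=O(T^{115/126})$.

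2. *Last low visits with $x>\alpha$.* By Lemma 4(c), the expected number of runs is $O(T^{2/3})$. These visits contribute $O(T^{2/3}/\alpha)=O(T^{17/21})$.

3. *Last low visits with $\gamma<x\le\alpha$.* Only $O(\log T)$ runs are first in their stage. In expectation, $O((\beta T)^{2/3})=O(T^{4/7})$ runs follow a crash with $x\le\beta$. For each remaining run, the interval from the preceding crash to the last low visit is a fall of $s_0$. These falls are disjoint, so by Lemma 7 there are $O(T^{4/7})$ of them. The class contributes $O(T^{4/7}/\gamma)=O(T^{20/21})$. ■

### A.4 Specific Variants

A bound $\mathbf ER^{T,+}\lesssim T^{-\eta}$ with $\eta>0$ implies almost sure convergence. Indeed, the expectations are summable along $T_j=\lceil j^{2/\eta}\rceil$, we have $T_{j+1}/T_j\to1$, and $TR^T$ changes by at most one per round. So it suffices to prove the rates, using Lemma 1.

**Proof of Theorem 1:** By (1) and (3), $\mathbf E\Phi^*(I)$ is $O(T^{2/3})$ at depth one and $O(T^{7/9})$ at depth two. At depth three, Lemmas 3(a) and 8 bound it by a constant times
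$$T^{20/21}+(T\cdot T^{3/7})^{2/3}=2T^{20/21}.$$
Together with Lemma 3(c), this proves the row for RM⁺.

For RM, apply Lemma 3(b). At depth one, Lemma 6 and (2) give $\mathbf E\mathcal E(s)\lesssim T^{2/3}\sqrt{\log T}$. At depth two, Lemma 8 gives $\mathbf E\mathcal E(s)\lesssim T^{20/21}+T^{13/14}$. ■

**Proof of Theorem 4:** (a) Put $W(I)=1$ at depth one. If the parent of $I'$ is a sequence at $I$, put
$$W(I')=W(I)+\big(\sqrt A\,W(I)\Phi(I)\big)^{1/2}.$$
These quantities are nondecreasing in time, and by Lemma 2(d) they bound the credits. Let $\omega$ be the mean of $W(I)$ after round $T$, and let $\phi^2=\mathbf E\Phi^*(I)^2$. Lemma 2(c) and Cauchy–Schwarz give $\phi^2\lesssim T(\omega+\sqrt{\omega\phi})$.

If $\omega\lesssim T^{1-\eta}$ with $\eta>0$, it follows that $\phi\lesssim T^{1-\eta/3}$. The mean of $W(I')$ is then $O(\omega+\sqrt{\omega\phi})=O(T^{1-2\eta/3})$. By induction we may take $\eta=(2/3)^{k-1}$ at depth $k$. Lemma 3(c) completes the proof.

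(b) The modified loss is at most $\ell$. So the proof of Lemma 1 applies, with an added term for the expected total reduction of the player's loss. A reduction on round $t$ requires playing a sequence with $x_t(s)<t^{-1/3}$, which has probability $O(t^{-1/3})$. The added term is therefore $O(T^{2/3})$.

The debit on each sequence is now at most $t^{1/3}$ and has conditional mean at most one. Its conditional second moment is thus at most $t^{1/3}$. Since $\Delta\Phi^2\le Ad^2$ by Lemma 2(b), both $\mathbf E\Phi^*(I)^2$ and $\mathbf E\mathcal E(s)^2$ are $O(T^{4/3})$. ■

### A.5 Failure Beyond the Critical Depth

We now prove Theorem 2. Take $D=3$ for RM and $D=4$ for RM⁺.

The opponent secretly chooses $m\in\{1,\dots,D\}$ and signs $e_1,\dots,e_D\in\{\pm1\}$. The player then meets information sets $I_1,\dots,I_m$ in turn, and at each one either continues ($a$) or exits ($b$). Exiting at $I_k$ has utility $-e_k(D+1-k)$. Continuing through $I_m$ has utility zero.

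Subtract any $L>D$ and divide by $L+D$. The losses then lie in $[c,1]$ for some $c>0$. Put $g=1/(L+D)$. If $e_k=1$, exiting at $I_k$ loses at least $g$ more than any outcome of continuing. If $e_k=-1$, it loses at least $g$ less. In these units we must force $\limsup R^T\ge g/8$.

Call $I_k$ **open** in a round if $m\ge k$. The opponent can compute the stored regrets from past plays.

#### A.5.1 Steering One Information Set

Fix $I_k$, with regrets $r_a,r_b$ and reach $x=x_t(I_k)$. Define $U=r_a-r_b+\Phi$, so that $U\ge r_a$. When $\Phi>0$:

- if $r_a\le0$, then $U=r_a$;
- if both regrets are nonnegative, then $U\le2r_a$;
- if $r_b\le0$, then $r_a=\Phi$ and $U\ge2\Phi$.

It follows that
$$\min\{1,\ U^+/(3\Phi)\}\le\sigma(a|I_k)\le U^+/\Phi.\tag{4}$$
A play of $b$ changes $U$ by $\Delta\Phi+d$, and a play of $a$ changes it by $\Delta\Phi-d$. Here $0\le\Delta\Phi\le w\le d$.

To **steer** $I_k$ to a target $\rho>0$ is to choose $e_k=1$ when $U<\rho$, and $e_k=-1$ otherwise. The set is **on target** if $\rho/2\le U\le2\rho$. Let $V=|U-\rho|$.

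**Lemma 9** *In every round, $\mathbf E_t\Delta V\le3$. There is a constant $K\ge6$ such that $\mathbf E_t\Delta V\le-g/2$ whenever $I_k$ is open and steered to $\rho\le\Phi$, and either*

*(i) $U<\rho/2$ and $x\rho\ge6$, or*

*(ii) $U>2\rho$ and $x\rho^2\ge K\Phi$.*

*In case (i) the new value of $U$ is at most $\rho$.*

**Proof:** The credit and the debit on each action have conditional mean at most one. This gives the first claim.

In case (i), $\sigma(b)\ge1/2$ and $r_b\ge\Phi/\sqrt2\ge w$. So the debit on $b$ is not clipped, and $U$ rises by at most $3/x\le\rho/2$. Hence $\Delta V=-\Delta U$. The mean debit on $b$ equals the loss of exiting, and the mean debit on $a$ is at most the mean loss of continuing. Thus $\mathbf E_t\Delta U\ge g$.

In case (ii), $r_a\ge\rho$ and $\sigma(a)\ge2\rho/(3\Phi)$. The debit on $a$ is at most $3\Phi/(2x\rho)\le\rho$, so it is not clipped and $\Delta V=\Delta U$. Now $\mathbf E_t\Delta U\le-g+\mathbf E_t\Delta\Phi$. Since $x\Phi\ge K$, Lemma 2(c) gives $\mathbf E_t\Delta\Phi\le\mathbf E_t\Delta\Phi^2/(2\Phi)\lesssim K^{-1/2}$. Take $K$ large. ■

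Call an open round **correcting** if (i) or (ii) applies. When $\rho\le\Phi$ and $x\rho^2\ge K\Phi$, every steered open round that is off target is correcting. By optional stopping, over any stretch of play between stopping times,
$$\mathbf E[\text{open rounds}]\lesssim\mathbf E\big[\text{initial }V+\text{total change of target}+\text{non-correcting open rounds}\big].\tag{5}$$

**Lemma 10** *Suppose $I_k$ is opened only when $\xi\le x\lesssim\xi$. Let $M\ge64K/\xi$, and suppose the initial regrets are at most $r_0\le M/2$ in absolute value. The opponent can **build** $I_k$ to $M$, that is, reach a state with $M\le\Phi\le2M$ and both regrets nonnegative, in an expected $O(M^{3/2}\xi^{1/2}+r_0)$ open rounds.*

**Proof:** First suppose $\Phi<64K/\xi$, and use either sign. A visit with both regrets nonnegative raises $\Phi^2$ by $w^2\gtrsim\xi^{-2}$. There are $O(1)$ such visits, so the expected number of open rounds with both regrets nonnegative is $O(1/\xi)$. Only these rounds create negative regret, and they create $O(1/\xi)$ in expectation. A negative regret rises by at least $c$ per open round in expectation, and overshoots zero by at most $1/\xi$. This part therefore takes an expected $O(1/\xi+r_0)$ open rounds, and ends with $\mathbf E|U|\lesssim1/\xi+r_0$.

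Next, while $M'\le\Phi<2M'$ with $M'=2^j\cdot64K/\xi$, steer to $\rho=\sqrt{2KM'/\xi}\le M'/4$. All off-target open rounds are correcting. On target, (4) shows that $a$ is played with probability $\asymp\xi\rho/M'\asymp1/\rho$, and that $J\asymp r_a\asymp\rho$. Hence $\mathbf E_t\Delta\Phi^2\gtrsim\rho$. As $\Delta\Phi\le1/\xi\le M'$, the expected number of on-target open rounds is $O(M'^2/\rho)=O(M'^{3/2}\xi^{1/2})$. Sum over $M'\le2M$ and apply (5).

Stop when $\Phi\ge M$ and both regrets are nonnegative. While a regret is negative, $\Phi$ changes only on the visit that brings it past zero. So at that time $\Phi\le M+2/\xi\le2M$. ■

#### A.5.2 The Opponent's Strategy

The opponent plays in epochs. We show that from any state, an epoch reaches $R^T\ge g/8$ with probability bounded below by a constant. The conditional Borel–Cantelli lemma then gives Theorem 2.

We will choose constants in the order $C_1,\kappa_2,\kappa_3,\lambda_0,\varepsilon,\lambda_1,\kappa_4$, with $\kappa_j\le1$ and $\lambda_0\le1\le\lambda_1$. Each epoch has a scale $n$, large in terms of these constants, the time already elapsed and the current regrets. Implied constants do not depend on $n$ or on the starting state. Put
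$$M_1=n^6,\qquad M_2=\kappa_2n^7,\qquad M_3=\kappa_3n^7.$$
The epoch builds $I_1,I_2,I_3$ to these values and then tries to obtain a *hit*, defined below. Until a hit, it is **abandoned** if its length reaches $C_1n^9$, or if some $I_j$ already built has $\Phi(I_j)>3M_j$. We may therefore assume $M_j\le\Phi(I_j)\le3M_j$ for all built sets.

**Reaching a deep set.** To *work on* $I_k$, the opponent steers the sets above it to their targets. It takes $m$ to be the first $j<k$ with $I_j$ off target, and $m=k$ if there is none.

The target of $I_1$ is $\sqrt{3K}\,n^3$ in **slow mode** and $\lambda n^5$ at **speed** $\lambda$. By (4), whenever $I_2$ is open, $x(I_2)\asymp n^{-3}$ in slow mode and $x(I_2)\asymp\lambda/n$ at speed $\lambda$. Once built, $I_2$ has target $K'n^5$, where the constant $K'$ makes $x\rho^2\ge3Kn^7$ even in slow mode. Whenever $I_3$ is open, we then have
$$x(I_3)\asymp n^{-5}\ \text{ in slow mode},\qquad x(I_3)\asymp\lambda n^{-3}\ \text{ at speed }\lambda,\tag{6}$$
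with constants independent of $\lambda$.

For $j<k$, every non-correcting open round of $I_j$ is an open round of $I_{j+1}$. So (5), applied from the bottom up, converts a bound on the open rounds of $I_k$ into a bound on all rounds.

**Building.** Build $I_1$, then $I_2$ in slow mode, and then $I_3$ at speed 1. By Lemma 10 and (5), the expected lengths of these three phases are
$$O(n^9),\qquad O(\kappa_2^{3/2}n^9)+O(n^7),\qquad O(\kappa_3^{3/2}n^9)+O(n^7).\tag{7}$$
Each constant in front of $n^9$ depends only on earlier choices.

The $O(n^7)$ terms cover the initial values of $V$. When a phase ends, the set just built has $0\le U\le2\Phi$. The sets above it were on target one round earlier, and by (4) one step from on target moves $U$ by $O(\rho)$.

**The cycle.** The opponent now works on $I_3$, and $U$ refers to that set. It repeats the following steps. Signs that are not specified are arbitrary.

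1. At speed $\lambda_1$, steer $I_3$ to $n^5$ until it is on target.
2. At speed $\lambda_0$, wait until $a$ is played at $I_3$ or $U>4n^5$. In the latter case return to step 1.
3. At speed $\lambda_1$, steer $I_3$ to $\varepsilon n^3$ until $U\ge\varepsilon n^3/2$.
4. In slow mode, using $m=D$ in place of $m=3$, wait until $I_3$ is visited. Call this visit a **shot**. It is a **hit** if $a$ is played. Otherwise return to step 1.

The cycle stops at the first hit or after $N=\lceil\kappa_4n^4\rceil$ shots. By (6), we can take $\lambda_1$ so large that every open round of $I_3$ in steps 1 and 3 is correcting. Step 3 needs only case (i) of Lemma 9.

Throughout step 2 we have $n^5/2\le U\le4n^5$, so $\sigma(a|I_3)\asymp n^{-2}$. A play of $a$ has $J\gtrsim n^5/\lambda_0$. Take $\lambda_0$ so small that $J\ge4n^5\ge r_a$. Such a play then leaves $U\le0$.

A play of $b$ in step 2 raises $U$ by $\asymp n^3$, so it takes $\asymp n^2$ consecutive plays of $b$ to pass $4n^5$. Hence step 2 returns to step 1 with probability bounded away from one. It also takes an expected $O(n^5)$ open rounds, since each open round is a visit with probability $\asymp n^{-3}$.

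By Lemma 9, step 3 ends with $\varepsilon n^3/2\le U\le\varepsilon n^3$. The regrets at $I_3$ do not change again before the shot. At the shot, (4) and (6) give
$$\sigma(a|I_3)\asymp\varepsilon n^{-4},\qquad x(I_3,a)\asymp\varepsilon n^{-9},\tag{8}$$
with constants independent of $\varepsilon$, $\lambda_1$ and $\kappa_4$. Step 4 takes an expected $O(n^5)$ open rounds.

The expected number of returns to step 1 is $O(N)$, and each pass changes the targets by $O(n^5)$. By (5), the expected length of the whole cycling phase is
$$O(Nn^5+n^7)=O(\kappa_4n^9)+O(n^7).\tag{9}$$

**Abandonment is unlikely.** By Lemma 2(c), $\Phi(I_1)^2$ grows by $O(n^3)$ per round in expectation, and $\Phi(I_2)^2$ by $O(n^5)$. The growth of $\Phi(I_3)^2$ in steps 1–3 is also $O(n^5)$. In step 4, a shot that is not a hit adds at most $2/x^2$ and has probability at most $x$ per round, which again gives $O(n^5)$.

Each of these rates is $O(M_j^2/n^9)$. The constant for $I_1$ is independent of our choices. That for $I_2$ depends only on $\kappa_2$, and that for $I_3$ only on $\kappa_2,\kappa_3,\lambda_0$. Passing from $2M_j$ to $3M_j$ requires $\Phi^2$ to grow by $5M_j^2$. By Markov's inequality, the probability of abandoning because of $I_j$ is therefore $O(n^{-9})$ times the expected number of rounds after $I_j$ is built.

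By (7) and (9), we can take $\kappa_2,\kappa_3,\kappa_4$ successively so small that these probabilities total at most $1/4$. We also make each phase after the first have expected length at most $n^9$. So $C_1$ can be fixed at the outset to make the time limit apply with probability at most $1/4$.

Let $P$ be the probability of a hit. With probability at least $1/2-P$, all $N$ shots are made. By (8), each shot is a hit with conditional probability at least some $q\asymp\varepsilon n^{-4}$. Hence
$$P\ge q\,\mathbf E[\text{shots}]\ge qN(1/2-P).$$
Since $qN\asymp\varepsilon\kappa_4$, this bounds $P$ below by a positive constant.

**Exploiting a hit.** Let $T_1=\lceil8C_1n^9/g\rceil$. Including earlier epochs, at most $2C_1n^9\le gT_1/4$ rounds have been played. By (8), we can take $\varepsilon$ so small that $c/x(I_3,a)\ge3T_1$ at every shot.

Let $a^*$ be the action played at $I_D$ on the hit. For RM it is $a$ at $I_3$, and its debit is $\ell/x(I_3,a)$. Its regret was already the smaller of the two. For RM⁺ it is an action at $I_4$, and its debit is at least the credit $\ell/x(I_3,a)$. That set has not been visited earlier in the epoch, so its two regrets differed by at most $T_1$. In both cases the regret of $a^*$ now trails that of the other action by at least $2T_1$.

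For the next $T_1$ rounds, the opponent takes $m=D$ and $e_k=1$ for $k<D$, and chooses $e_D$ to favor $a^*$. Continuing to $I_D$ and playing $a^*$ then beats every other play by at least $g$.

The deficit of $a^*$ shrinks only through debits on the other action, which have mean at most one per round. By Markov's inequality, with probability at least $1/2$ the deficit lasts for all $T_1$ rounds, so that $\sigma(a^*|I_D)\le1/2$ throughout. The total regret is then at least $gT_1/2-gT_1/4$, after at most $2T_1$ rounds. Thus $R^T\ge g/8$. ■

### A.6 Games with One Decision

**Proof of Theorem 3(a):** Let $a$ always lose 1 and $b$ always lose $1/2$. After $k\ge1$ plays of $a$ we have $r_b\le k$. Each play of $b$ adds $1/2$ to $r_a$, and $\sigma(a)\ge1/(2\sqrt k)$ once $r_a\ge\sqrt k$. So the expected number of rounds with $r_a>0$ before the next play of $a$ is $O(\sqrt k)$.

The debit on $a$ has mean at most one in each such round. The next debit therefore has mean $O(\sqrt k)$, and so does the stretch with $r_a\le0$ that follows it. The first play of $a$ occurs within two rounds, with debit at most two. Hence the $k$-th play occurs at expected time $O(k^{3/2})$.

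By Markov's inequality, $a$ is played $\Omega(T^{2/3})$ times with probability at least $1/2$. Finally, $T\,\mathbf ER^T$ is half the expected number of such plays. ■

**Proof of Theorem 3(b):** The opponent chooses the losses of $(a,b)$ from $(1,0)$, $(0,1)$ and $(0,\sqrt2)$. It plays in phases $j=1,2,\dots$, each consisting of a wait and a climb.

In the wait it uses $(1,0)$ until $a$ is played. Plays of $b$ change nothing. The first wait ends with $(r_a,r_b)=(-1,1)$. For $j\ge2$, the wait starts from $(\rho_j,\ j-1)$ with $0<\rho_j\le1$. It ends at $(-M_j,\ j)$, where
$$M_j=(j-1)/\rho_j-\rho_j\ge j-2.$$
Its length is geometric, with mean at most $M_j+2$.

In the climb the opponent uses $(0,\sqrt2)$ some number $k\le M_j/2$ of times, and then $(0,1)$ until $r_a>0$. The player chooses $b$ throughout, so $r_b$ is unchanged and $\rho_{j+1}\equiv k\sqrt2-M_j\pmod 1$.

For small $M_j$, take $k=0$. For large $M_j$, some continued-fraction convergent of $\sqrt2$ has denominator $q\in[M_j/6,M_j/2]$. Every multiple of $1/q$ then lies within $1/q$, modulo one, of some $k\sqrt2$ with $0\le k<q$. So the opponent can arrange $\rho_{j+1}\le3/q\le18/M_j$. The sequence $M_j$ is deterministic, and $M_{j+1}/M_j\to\infty$.

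For large $j$, wait $j$ lasts at most $M_j/4$ rounds with probability at least $1-e^{-1/4}-o(1)$. The earlier phases have total expected length $o(M_j)$. So with probability at least $1/5$, climb $j$ starts within the first $M_j/2$ rounds. It lasts at most $M_j+1$ rounds and adds at least $M_j$ to the regret for not playing $a$, while each earlier round subtracts at most one. At its end, $R^T\ge1/4$. By Fatou's lemma, this happens infinitely often with probability at least $1/5$. ■
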